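# The Bethe Partition Function Can Be Harder Than the True One

Claude

*Autonomous unpublished manuscript*

## Abstract

Weller and Jebara showed that approximating the log Bethe partition function $\log Z_B$ of a binary pairwise model reduces to multi-label MAP inference on a mesh. We reverse this reduction. The pseudo-marginal of one binary variable can be made to act as a $k$-valued variable, at a cost quadratic in $k$ and with treewidth and planarity preserved. It follows that the Bethe approximation can be harder to compute than the quantity it approximates. For $n$ variables, bounded parameters and fixed treewidth $t$, exact inference takes linear time. We show that $\log Z_B$ can be estimated to constant additive error in time $\tilde O(n^{(t+3)/2})$ but, under the strong exponential time hypothesis, not in time $O(n^{t/2-\delta})$. The upper bound uses a new mesh with $O(\sqrt{(n+m)/\epsilon})$ points per variable, where $m$ is the number of edges. Under the same hypothesis, both exponents of this mesh are optimal. We also find a sharp threshold for zero-field models on the square grid, whose true partition function is computable in polynomial time. With couplings bounded by $\beta$, $\log Z_B$ has a closed form if $\tanh\beta\le 1/3$, and otherwise is NP-hard to approximate within $n^{1-\delta}$.

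## 1 INTRODUCTION

A Markov random field (MRF) describes a distribution as a product of local terms. Its normalizing constant, the partition function $Z$, is intractable in general, and is often replaced by the Bethe partition function $Z_B$. This is defined by $\log Z_B=-\min\mathcal F$, where $\mathcal F$ is the Bethe free energy, whose stationary points correspond to the fixed points of belief propagation (Yedidia et al., 2005).

Belief propagation need not find the global minimum. For binary pairwise models, Weller and Jebara (2014) gave a method that does, up to an additive error $\epsilon$. They restrict each pseudo-marginal to a *sufficient mesh*, and solve the resulting multi-label maximum a posteriori (MAP) problem on the same graph. This takes polynomial time for attractive models. It also does so at bounded treewidth, a case they regard as less interesting because $Z$ itself is then easy.

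At treewidth $t$, however, the two computations are very different. Exact inference uses tables of size $2^{t+1}$, while the mesh uses tables of size $(n/\epsilon)^{\Theta(t)}$. This raises three questions:

1. Is the Bethe problem for binary variables really as hard as multi-label MAP on a similar topology?
2. How coarse can an efficiently constructed mesh be?
3. Can $Z_B$ be harder than $Z$?

### 1.1 Contribution and Summary

We answer all three questions. To our knowledge, these are the first complexity separations in which the Bethe approximation is harder than exact inference.

After preliminaries in §2, we reduce multi-label MAP to the approximation of $\log Z_B$ in §3. The reduction works with arbitrarily weak couplings and fields.

In §4 we give a mesh whose size grows as $\epsilon^{-1/2}$, without the exponential dependence on degree and field strength of the earlier meshes with this rate. We prove that its exponents in the model size and in $\epsilon$ are both optimal.

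In §5 we determine the exponent of the running time at every fixed treewidth, up to an additive $3/2$. A similar result holds for models that are $t$ vertex deletions away from being attractive.

In §6 we prove the threshold for the zero-field square grid. This separation assumes only $\mathrm P\ne\mathrm{NP}$. Open questions appear in §7, and two lemmas are proved in the Appendix.

#### 1.1.1 Structure of the overall reduction

Input: a MAP problem with $k$ labels per variable.

1. Create Boolean variables by attaching attractive triangles, which push a pseudo-marginal to an end of its range.
2. For each multi-label variable, create one binary variable with frustrated triangles attached. These make its free energy steeply convex.
3. Use Boolean variables to subtract $k$ tangent lines from this convex function, leaving $k$ wells of equal depth.
4. Use further Boolean variables to detect which well is occupied and to charge the corresponding cost.

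### 1.2 Related work

Discretization of $\mathcal F$ was developed by Korč et al. (2012) and Weller and Jebara (2013, 2014). Shin (2012) finds approximately stationary points. Koehler (2019) proved that belief propagation reaches the global optimum of attractive models whose fields share a sign. The mean-field optimum is NP-hard to approximate on general graphs (Jain et al., 2018), but there $Z$ is hard too.

The closest results concern other objectives. Marginal MAP is hard on polytrees (Park and Darwiche, 2004), and has a variational form in which the maximized variables carry no entropy (Liu and Ihler, 2013). Our first step produces a similar effect within the unmodified Bethe free energy. Del Pia and Khajavirad (2026) show that exact quadratic minimization over a box is NP-hard at treewidth two, although its Boolean version is easy. Our problem allows constant error and is polynomial at each fixed treewidth, so the question is the exponent.

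We borrow several standard devices. Threshold encodings of labels are due to Ishikawa (2003) and Schlesinger and Flach (2006). Grouping the variables of a formula is usual in fine-grained lower bounds (Pătraşcu and Williams, 2010; Lokshtanov et al., 2011). Two-phase gadgets serve as spins in Sly (2010). Hardness of ground states on non-planar lattices goes back to Barahona (1982) and Istrail (2000).

## 2 NOTATION & PRELIMINARIES

A model has a simple graph with $n$ vertices and $m$ edges, spins $s_i\in\{\pm1\}$, and distribution
$$p(s)=\frac1Z\exp\Big(\sum_i h_is_i+\sum_{(i,j)}J_{ij}s_is_j\Big).$$
An edge is *attractive* if $J_{ij}>0$. A model is *balanced* if flipping some variables makes all its edges attractive. Equivalently, no cycle is *frustrated*, meaning that it has a negative product of couplings.

We describe a pseudo-marginal by its mean $x_i\in[-1,1]$. In the notation of Weller and Jebara, $q_i=(1+x_i)/2$ and $W_{ij}=4J_{ij}$. Let $S(x)$ be the entropy of a spin with mean $x$, so that $S'(x)=-\operatorname{artanh}x$ and $S''(x)=-1/(1-x^2)$. Define
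$$g_J(x,y)=\min_\mu\big\{I(\mu)-J\,\mathbb E_\mu[ss']\big\},$$
where $\mu$ ranges over laws of two spins with means $x,y$, and $I$ is mutual information. Then
$$\mathcal F(x)=-\sum_i\big(S(x_i)+h_ix_i\big)+\sum_{(i,j)}g_{J_{ij}}(x_i,x_j).\tag{1}$$
The function $g_J$ is continuous and satisfies $g_J(-x,-y)=g_J(x,y)$. If $x$ or $y$ is $\pm1$, only the product law is feasible, so $g_J(x,y)=-Jxy$.

A mesh $\prod_i\mathcal M_i$ is *sufficient* for $\epsilon$ if it contains a point with $\mathcal F\le\min\mathcal F+\epsilon$. We write $N_i=|\mathcal M_i|$ and $N=\sum_iN_i$.

### 2.1 Input models and hypotheses

A model is *$\beta$-bounded* if all $|h_i|,|J_{ij}|\le\beta$. Throughout, $\beta>0$ is a fixed rational, and implicit constants may depend on it. Changing one parameter by $\zeta$ changes $\mathcal F$ by at most $|\zeta|$ everywhere. We may therefore describe models with real parameters and round them afterwards.

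The exponential time hypothesis (ETH) says that for some $\gamma>0$, 3-SAT on $\nu$ variables has no $O(2^{\gamma\nu})$ algorithm. Its strong form (SETH) says that for every $\gamma>0$ there is an $r$ such that $r$-SAT has no $O(2^{(1-\gamma)\nu})$ algorithm. SETH implies ETH. See Impagliazzo and Paturi (2001) and Cygan et al. (2015).

### 2.2 Derivatives of $\mathcal F$

The following facts are known (Welling and Teh, 2001; Watanabe and Fukumizu, 2009; Weller and Jebara, 2014). We include a short proof in our coordinates.

**Lemma 1.** *For $x,y\in(-1,1)$, the minimizing law is $\mu\propto\exp(\omega s+\omega's'+Jss')$ for some $\omega,\omega'$. Its correlation coefficient $\rho$ has the sign of $J$, and $|\rho|\le\tanh|J|$. The function $g_J$ is analytic on $(-1,1)^2$, with*
$$\partial_xg_J=\omega-\operatorname{artanh}x=-\operatorname{artanh}(\tanh J\tanh\omega'),$$
$$\partial_x^2g_J=\frac{\rho^2}{(1-\rho^2)(1-x^2)},\qquad \partial_x\partial_yg_J=\frac{-\rho}{(1-\rho^2)\sqrt{(1-x^2)(1-y^2)}}.$$

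*Proof.* The function $g_J(x,y)-S(x)-S(y)$ is the Legendre transform of the two-spin log partition function in $(\omega,\omega')$. It is therefore analytic, with gradient $(\omega,\omega')$ and with the inverse covariance matrix as its Hessian. Summing out $s'$ gives $\operatorname{artanh}x=\omega+\operatorname{artanh}(\tanh J\tanh\omega')$. This proves the formulas.

For the bound on $\rho$, we may assume $J\ge0$. Write $\mu=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$, so that $ad=e^{4J}bc$. By Cauchy–Schwarz,
$$\rho=\frac{ad-bc}{\sqrt{(a+b)(d+c)(a+c)(d+b)}}\le\frac{ad-bc}{(\sqrt{ad}+\sqrt{bc})^2}=\tanh J.\qquad\square$$

In particular $|\partial_xg_J|\le|J|$, which is the first derivative bound of Weller and Jebara. Hence every minimizer of $\mathcal F$ lies in the box
$$|x_i|\le\tanh\Big(|h_i|+\sum_j|J_{ij}|\Big).\tag{2}$$

### 2.3 Loops and paths

In intermediate steps we allow parallel edges and loops in (1). A loop at $i$ contributes $g_J(x_i,x_i)$. Define $J_0>0$ by $\tanh J_0=\tanh^3\beta$, and put $\phi(x)=g_{-J_0}(x,x)$.

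**Lemma 2 (Loops).** *There are constants $\kappa_0,\kappa>0$ such that, for all $x\in[-1,1]$ and $a\in[0,\frac12]$,*
$$g_{J_0}(x,x)\ge-J_0+\kappa_0(1-|x|),\tag{3}$$
$$\phi(x)-\phi(a)-\phi'(a)(x-a)\ge\kappa(x-a)^2.\tag{4}$$

*Proof.* Lemma 1 gives
$$\frac{d^2}{dx^2}g_J(x,x)=\frac{-2\rho}{(1+\rho)(1-x^2)}.\tag{5}$$
Thus $g_{J_0}(x,x)$ is concave. It equals $-J_0$ at $\pm1$ and $-\log\cosh J_0$ at $0$. This gives (3) with $\kappa_0=J_0-\log\cosh J_0$.

Similarly $\phi$ is convex, and $\phi''\ge c$ on $[-\frac34,\frac34]$ for some $c>0$. The left side of (4) is at least its value at $a+(x-a)/6$, which lies in that interval. So we may take $\kappa=c/72$. $\square$

**Lemma 3 (Paths).** *If $\tanh J''=\tanh J\tanh J'$, then*
$$\min_z\big\{g_J(x,z)+g_{J'}(z,y)-S(z)\big\}=g_{J''}(x,y)-\log\frac{2\cosh J\cosh J'}{\cosh J''}.$$

*Proof.* Fix consistent laws for $(s,\sigma)$ and $(\sigma,s')$. The largest entropy of a joint law extending them is $H(s,\sigma)+H(\sigma,s')-H(\sigma)$. So the left side is the minimum of
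$$S(x)+S(y)-H(s,\sigma,s')-\mathbb E[Js\sigma+J'\sigma s']$$
over joint laws with $\mathbb Es=x$ and $\mathbb Es'=y$. Now optimize the conditional law of $\sigma$, using
$$\sum_\sigma e^{Js\sigma+J'\sigma s'}=\frac{2\cosh J\cosh J'}{\cosh J''}\,e^{J''ss'}.\qquad\square$$

An edge or loop of strength at most $J_0$ can therefore be replaced by a $\beta$-bounded path of three edges. A loop becomes a triangle. Taking $y=1$ shows that a field of strength at most $J_0$ can be supplied by a $\beta$-bounded leaf. In each case, minimizing over the new variables recovers the old $\mathcal F$ up to an explicit constant.

## 3 REVERSING THE REDUCTION

A *$k$-label problem* has variables $v\in V$ with labels in $\{0,\dots,k-1\}$, and a list of constraints. Constraint $c$ has a weight $w_c\in[0,1]$, a nonempty scope $V_c\subseteq V$, and a set $A_{cv}$ of labels for each $v\in V_c$. A labeling $\ell$ satisfies $c$ if $\ell_v\in A_{cv}$ for all $v\in V_c$. Let $\operatorname{val}(\ell)$ be the total weight satisfied, and let $\mathrm{OPT}$ be its maximum.

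The *incidence graph* joins each $c$ to the variables in $V_c$. Let $R$ be its number of edges, and let $R_v$ be the degree of $v$, which we assume positive.

**Theorem 4.** *Given a $k$-label problem and $\eta\in(0,\frac12)$, one can construct a number $C$ and a $\beta$-bounded binary pairwise model whose variables include $V$, with*
$$n+m=O\big(Rk^2\log(R/\eta)\big).$$
*The construction time obeys the same bound up to a factor polylogarithmic in $Rk/\eta$. The following hold.*

*(a) $|\log Z_B+C-\mathrm{OPT}|\le\eta$.*

*(b) For all $x$, $\mathcal F(x)\ge C-\operatorname{val}(\ell(x))-\eta$, where $\ell_v(x)$ is a label nearest to $2kx_v$.*

*(c) The model is planar if the incidence graph is. For $t\ge2$, it has treewidth at most $t$ if the incidence graph does. Deleting $V$ leaves a balanced model.*

Pairwise multi-label MAP on a graph $H$ is a special case: rescale the scores to $[0,1]$ and use one constraint per table entry. The incidence graph is then $H$ with its edges replaced by parallel paths and with leaves attached. Theorem 4 is thus a converse to the reduction of Weller and Jebara.

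### 3.1 Freezing variables

Take continuous variables $x_v\in[-1,1]$ for $v\in V$, Boolean variables $z_b\in\{0,1\}$ for $b\in B$, and integers $M_v\ge0$. Consider
$$\Phi(x,z)=\sum_{v\in V}\big(M_v\phi(x_v)-S(x_v)\big)+\Pi(x,z),\tag{6}$$
where $\Pi$ is a polynomial whose nonconstant monomials have the forms $x_v$, $z_b$, $x_vz_b$ or $z_bz_{b'}$ with $b\ne b'$. Let $\Lambda$ be the sum of $1+|\text{coefficient}|$ over these monomials. The *graph of $\Pi$* has an edge for each quadratic monomial.

**Lemma 5.** *For $\eta\in(0,\frac12)$, there are a number $C$ and a $\beta$-bounded model with*
$$n+m=O\Big(|V|+\sum_vM_v+\Lambda+|B|\log(|B|/\eta)\Big)$$
*such that, for every $x_V\in[-1,1]^V$, the minimum of $\mathcal F$ over the other coordinates is within $\eta$ of $C+\min_z\Phi(x_V,z)$.*

*The model's graph arises from that of $\Pi$ by replacing each edge with parallel paths of equal sign, and attaching leaves and triangles. The triangles at $B$ are attractive.*

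*Proof.* Substituting $z_b=(1+x_b)/2$ turns $\Pi$ into a constant minus $\sum_ih_ix_i+\sum_{ij}K_{ij}x_ix_j$, where $\sum|h_i|+\sum|K_{ij}|\le\Lambda$. Put
$$D_i=|h_i|+\sum_j|K_{ij}|,\qquad D=\tfrac12\log(2|B|/\eta).$$
Form a multigraph model with the fields $h_i$ and the following edges:

- $\lceil|K_{ij}|/J_0\rceil$ equal parallel edges of total coupling $K_{ij}$;
- $M_v$ loops of coupling $-J_0$ at each $v\in V$;
- $\lceil(D_b+D)/\kappa_0\rceil$ loops of coupling $J_0$ at each $b\in B$.

Every edge that is not a loop has an end in $B$. So when all $x_b\in\{\pm1\}$, $\mathcal F$ equals $\Phi$ plus a known constant.

Now start from any point, and move one $x_b$ to the nearer of $\pm1$. By Lemma 1, the field and edge terms rise by at most $D_b(1-|x_b|)$. By (3), the loop terms fall by at least $(D_b+D)(1-|x_b|)$. Including the entropy, $\mathcal F$ rises by at most
$$S(x_b)-D(1-|x_b|)\le\log(2\cosh D)-D\le e^{-2D}.$$
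Moving every $x_b$ in this way costs at most $\eta/2$.

Next use Lemma 3 to replace the edges and loops by paths, and each field $h_i$ by $\lceil|h_i|/J_0\rceil$ leaves. Finally, round $C$ and the parameters toward zero to $O(\log((n+m)/\eta))$ binary places, at a further cost of at most $\eta/2$. $\square$

### 3.2 Proof of Theorem 4

We construct a function of the form (6). Write $u_v=2kx_v$, so that label $j$ corresponds to $u_v=j$, that is, to $x_v=j/(2k)\in[0,\frac12]$. Put $\delta_v=u_v-\ell_v(x)$.

**Creating the wells.** Let $M_v=\lceil16R_vk^2/\kappa\rceil$ and
$$U_v(x_v)=M_v\phi(x_v)-S(x_v)-2R_vu_v^2.$$
Let $T_{vj}$ be the tangent line to $U_v$ at label $j$. By (4) and the convexity of $-S$,
$$U_v-T_{vj}\ge\Big(\frac{\kappa M_v}{4k^2}-2R_v\Big)(u_v-j)^2\ge2R_v(u_v-j)^2$$
on all of $[-1,1]$. Therefore
$$U_v-\max_jT_{vj}\ge2R_v\delta_v^2,\quad\text{with equality if }\delta_v=0.\tag{7}$$

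The affine function $T_{vj}-T_{v,j-1}$ is negative at label $j-1$ and positive at label $j$. So at any point, the indices $j$ for which it is positive form an initial segment. With Boolean variables $z_{vj}$, it follows that
$$-\max_jT_{vj}=\min_z\Pi_v,\qquad \Pi_v=-T_{v0}+\sum_{j=1}^{k-1}z_{vj}\,(T_{v,j-1}-T_{vj}).$$

**Reading a label.** Give each constraint a Boolean variable $y_c$. For $v\in V_c$, let $f_{cv}(j)$ be $0$ if $j\in A_{cv}$ and $1$ otherwise. With further Boolean variables $z_{cvj}$, define
$$\Pi_{cv}=y_cf_{cv}(0)+\sum_{j=1}^{k-1}z_{cvj}\,e_j,\qquad e_j=4j-2-4u_v+y_c\big(f_{cv}(j)-f_{cv}(j-1)\big).$$
We claim that, for either value of $y_c$,
$$2u_v^2+\min_z\Pi_{cv}\ge y_cf_{cv}(\ell_v)-2\delta_v^2,\quad\text{with equality if }\delta_v=0.\tag{8}$$

Drop the subscripts $c$ and $v$. If we set $z_j=1$ exactly for $j\le\ell$, the sum telescopes, and $2u^2+\Pi_{cv}=yf(\ell)+2\delta^2$. The best choice of $z$ improves on this by
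$$\sum_{j\le\ell}(e_j)_++\sum_{j>\ell}(-e_j)_+.$$

If the first sum is nonempty, then $\delta\ge-\frac12$. Since $e_j\le4(j-\ell)-1-4\delta$, only $j=\ell$ can contribute, and it contributes at most $(-4\delta-1)_+$.

If the second sum is nonempty, then $\delta\le\frac12$. Since $-e_j\le-4(j-\ell)+3+4\delta$, only $j=\ell+1$ can contribute, and it contributes at most $(4\delta-1)_+$.

The improvement is thus at most $(4|\delta|-1)_+\le4\delta^2$, which proves (8).

**Combining the pieces.** In (6), take
$$\Pi=\sum_v\Pi_v+\sum_c\Big(-w_cy_c+\sum_{v\in V_c}\Pi_{cv}\Big).$$
Add (7) over all variables and (8) over all incidences. The terms in $u_v^2$ cancel on the left, and those in $\delta_v^2$ cancel on the right. Since $0\le w_c\le1$, we obtain
$$\min_{y,z}\Phi\ \ge\ \sum_c\min_{y_c}\,y_c\Big(\sum_{v\in V_c}f_{cv}(\ell_v)-w_c\Big)=-\operatorname{val}(\ell(x)),$$
with equality when all $\delta_v=0$. Lemma 5 now gives (a) and (b).

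**Size.** There are $O(Rk)$ Boolean variables, and $\sum_vM_v=O(Rk^2)$. Each $\Pi_{cv}$ has $O(k)$ coefficients of size $O(k)$. The slopes of the $T_{vj}$ increase with $j$ and are $O(R_vk^2)$, so their successive differences sum to $O(R_vk^2)$. Each $T_{vj}-T_{v,j-1}$ vanishes somewhere in $[0,\frac12]$, so its constant term is bounded by its slope. Hence $\Lambda=O(Rk^2)$.

The values of $\phi$ and $\phi'$ need only square roots and logarithms, since the optimal pair law solves a quadratic equation. This gives the running time.

**Topology.** Up to missing edges, the graph of $\Pi$ is the incidence graph with each edge replaced by the parallel paths $v-z_{cvj}-y_c$, and with the leaves $z_{vj}$ attached. These operations, and those of Lemma 5, preserve planarity and preserve treewidth at most $t$ for $t\ge2$.

Deleting $V$ from the graph of $\Pi$ leaves a forest. Parallel paths of equal sign and attractive triangles create no frustrated cycle in it. This proves (c). $\square$

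### 3.3 Encoding formulas

We will use the following instances several times. Fix $\epsilon>0$ and $t\ge2$, and take an $r$-CNF formula on $\nu$ variables. After padding, split the variables into $t$ groups of size $\lceil\nu/t\rceil$. Regard each group as one variable with $k=2^{\lceil\nu/t\rceil}$ labels.

For each clause, and each assignment to its own variables that satisfies it, add a constraint of weight 1 requiring agreement with that assignment. Then $\operatorname{val}$ counts the satisfied clauses. Repeat every constraint $\lceil2\epsilon\rceil+1$ times, and apply Theorem 4 with $\eta=\frac14$.

The resulting model has size $k^2\operatorname{poly}(\nu)$. One side of the incidence graph has $t$ vertices, so the treewidth is at most $t$. Distinct values of $\operatorname{val}$ differ by more than $2(\epsilon+\eta)$, which has two consequences:

- an estimate of $\log Z_B$ within $\epsilon$ decides satisfiability;
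- if $\mathcal F(x)\le\min\mathcal F+\epsilon$, then $\ell(x)$ is an optimal labeling.

## 4 AN OPTIMAL SECOND DERIVATIVE MESH

### 4.1 Construction

Earlier second derivative meshes bound the largest eigenvalue of the Hessian over a whole box such as (2). We instead round one coordinate at a time and compare its curvature with that of the entropy. Put
$$\Gamma_i=1+\sum_j\sinh^2J_{ij},\qquad \Gamma=\sum_i\Gamma_i.$$

**Theorem 6.** *For any binary pairwise model, the mesh*
$$\mathcal M_i=\{\cos(\pi j/k):0\le j\le k\},\qquad k=\Big\lceil\tfrac\pi2\sqrt{\Gamma/\epsilon}\Big\rceil,$$
*is sufficient for $\epsilon$. For bounded couplings, $N_i=O(1+\sqrt{(n+m)/\epsilon})$.*

*Proof.* By Lemma 1, $\partial^2\mathcal F/\partial x_i^2\le\Gamma_i/(1-x_i^2)$. So $\mathcal F+\Gamma_iS(x_i)$ is concave in $x_i$, and by continuity this holds on the closed cube.

Put $\gamma=\pi/(2k)$. Suppose $x_i=x$ lies strictly between adjacent mesh points $a=\cos(\theta+\gamma)$ and $b=\cos(\theta-\gamma)$. Replace it by a random $X\in\{a,b\}$ with mean $x$. By concavity, the expected rise in $\mathcal F$ is at most $\Gamma_i(S(x)-\mathbb ES(X))$.

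The difference $S(x)-\mathbb ES(X)$ is the expected Kullback–Leibler divergence of a spin with mean $X$ from a spin with mean $x$. Bounding this by the $\chi^2$ divergence gives
$$S(x)-\mathbb ES(X)\le\frac{(x-a)(b-x)}{1-x^2}=\sin^2\gamma-\frac{(x\cos\gamma-\cos\theta)^2}{1-x^2}\le\gamma^2.$$
So one of the two choices costs at most $\Gamma_i\gamma^2$. Rounding the coordinates of a minimizer in turn costs at most $\Gamma\gamma^2\le\epsilon$. $\square$

For a connected model with $|W_{ij}|\le W$ and $\epsilon\le1$, this gives $N=O(ne^{W/4}\sqrt{m/\epsilon})$. The second derivative mesh of Weller and Jebara (2014) has
$$N=O\big(\epsilon^{-1/2}n^{7/4}\Delta^{3/4}e^{(W(1+\Delta/2)+T)/2}\big),$$
where $\Delta$ is the maximum degree and $T$ bounds the fields. Their first derivative mesh has $N=O(nmW/\epsilon)$, which remains preferable for very large $W$.

### 4.2 Neither exponent can be improved

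The next theorem applies to every efficient mesh construction, including those that adapt to the model through bound propagation or persistency.

**Theorem 7.** *Fix $\delta\in(0,\frac12)$. Consider algorithms that output a sufficient mesh for any $\beta$-bounded model in time polynomial in the input length and $1/\epsilon$.*

*(a) Under ETH, none achieves $\max_iN_i=O((n+m)^{1/2-\delta})$, even for one fixed $\epsilon$.*

*(b) Under SETH, none achieves $\max_iN_i\le n^{O(1)}\epsilon^{-1/2+\delta}$.*

*Proof.* Suppose such an algorithm exists, with running time of degree $d\ge1$.

(a) Encode a 3-CNF formula as in §3.3, and compute a mesh. For each $v\in V$, keep only the labels nearest to the values $2kx$ with $x\in\mathcal M_v$. Some optimal labeling survives. Duplicating labels to equalize the list lengths, we obtain a problem with the same $R$, the same optimum, and $k'\le k^{1-2\delta}\operatorname{poly}(\nu)$ labels.

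We have $k'\le k/2$ whenever $k$ exceeds a fixed polynomial in $\nu$. Repeat the step until $k$ is below this polynomial, which takes at most $\nu$ rounds. Then try all $k^t$ labelings. The total time is $2^{2d\nu/t}\operatorname{poly}(\nu)$. Since $t$ is an arbitrary constant, ETH fails.

(b) Split the variables $z$ of an $r$-CNF formula into $t>2d$ groups as in §3.3, but keep them Boolean. For each clause and each satisfying assignment $c$ to its variables, let $\operatorname{dis}_c(z)$ count the disagreements of $z$ with $c$. For group $v$, put $H_v(z)=\sum_{j\ge1}2^{-j}z_{vj}\in[0,1)$. Both functions are affine in $z$. Apply Lemma 5 to
$$\Phi=\sum_v\big(-S(x_v)-H_v(z)x_v\big)+t\sum_cy_c\big(\operatorname{dis}_c(z)-1\big),\qquad \eta=\epsilon=\frac1{6k^2}.$$
The model has size $\operatorname{poly}(\nu)$. A sufficient mesh contains a point $x$ such that $\Phi(x,y,z)\le\min\Phi+3\epsilon$ for some $y,z$.

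The minimum of the first sum over $x$ is $-\sum_v\log(2\cosh H_v)$, which varies with $z$ by less than $t/2$. The minimum of the second term over $y$ is $-t$ times the number of satisfied clauses. So this $z$ satisfies as many clauses as possible. Since $-S''\ge1$, we also have
$$|x_v-\tanh H_v(z)|\le\sqrt{6\epsilon}=1/k.$$

The $k$ possible values of $\tanh H_v$ are more than $0.4/k$ apart. Each point of $\mathcal M_v$ is therefore compatible with at most six assignments to group $v$. Trying all combinations takes time $k^{(1-2\delta)t}\operatorname{poly}(\nu)$, and building the mesh takes time $k^{2d}\operatorname{poly}(\nu)$. Both are $O(2^{(1-\gamma)\nu})$ for some $\gamma>0$ independent of $r$, so SETH fails. $\square$

## 5 RESULTING COMPLEXITY BOUNDS

We now return to the two main tractable cases for the mesh, bounded treewidth and attractive couplings.

**Theorem 8.** *Fix $\beta,\epsilon,\delta>0$, and consider estimating $\log Z_B$ within $\epsilon$ for $\beta$-bounded models.*

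*(a) For each fixed $t\ge3$, models of treewidth at most $t$ can be solved in time $\tilde O(n^{(t+3)/2})$. Under SETH they cannot be solved in time $O(n^{t/2-\delta})$.*

*(b) For each fixed $t\ge3$, suppose we are given $t$ variables whose deletion leaves a balanced model. The problem can be solved in time $O((n+m)^{t/2+C_0})$, where $C_0$ is an absolute constant. Under SETH it cannot be solved in time $O((n+m)^{t/2-\delta})$.*

*(c) The problem is W[1]-hard when parameterized by treewidth. Under ETH it has no $n^{o(\log n)}$ algorithm on models of treewidth at most $\log_2n$.*

By contrast, $Z$ takes $2^{O(t)}n$ arithmetic operations given a tree decomposition. This is linear in (a), and polynomial at the logarithmic treewidth in (c).

*Proof.* For the upper bounds, use Theorem 6. In (a), $m\le tn$, so each variable has $O(\sqrt n)$ labels. A tree decomposition can be found in linear time (Bodlaender, 1996), and dynamic programming takes $O(n\cdot n^{(t+1)/2})$ operations.

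In (b), enumerate the $O((n+m)^{t/2})$ mesh values of the given variables. After flipping, the remaining pairwise costs are submodular, since $\partial_x\partial_yg_J\le0$ for $J\ge0$. Submodular pairwise MAP problems with ordered labels reduce to minimum cut (Schlesinger and Flach, 2006).

For both lower bounds, use §3.3. The model has size $2^{2\nu/t}\operatorname{poly}(\nu)$ and treewidth at most $t$, and deleting the $t$ variables in $V$ leaves it balanced. Either algorithm would decide $r$-SAT, for every $r$, in time
$$\big(2^{2\nu/t}+2^{(1-2\delta/t)\nu}\big)\operatorname{poly}(\nu).$$
This contradicts SETH.

For (c), finding a $t$-clique in a $t$-partite graph is W[1]-hard (Cygan et al., 2015). Use one variable per part, with its vertices as labels, and one constraint per edge. A clique exists exactly when $\mathrm{OPT}=\binom t2$. Repeat the constraints as in §3.3 and apply Theorem 4.

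Finally, apply §3.3 to a 3-CNF formula with $t=\lfloor\sqrt\nu\rfloor$. Then $2^t\le k\le n\le2^{O(\sqrt\nu)}$, so an $n^{o(\log n)}$ algorithm would run in time $2^{o(\nu)}$. $\square$

## 6 PLANAR MODELS WITH ZERO FIELD

For planar models with all $h_i=0$, $\log Z$ can be computed to any precision in polynomial time using a Pfaffian (Kasteleyn, 1963; Fisher, 1966). MAP inference is also polynomial (Barahona, 1982). The Bethe approximation does not inherit this tractability.

**Theorem 9.** *Consider zero-field models on rectangular pieces of the square grid, with couplings in $[-\beta,\beta]$.*

*(a) If $\tanh\beta\le\frac13$, then $\log Z_B=n\log2+\sum_{(i,j)}\log\cosh J_{ij}$.*

*(b) If $\tanh\beta>\frac13$, then for every $\delta>0$ it is NP-hard to estimate $\log Z_B$ within $n^{1-\delta}$.*

Part (a) is the familiar uniqueness regime (Mooij and Kappen, 2007), and we include it to show that (b) is sharp.

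*Proof of (a).* By Lemma 1, the Hessian form in the direction $(\xi_i\sqrt{1-x_i^2})_i$ is
$$\sum_i\xi_i^2+\sum_{(i,j)}\frac{\rho_{ij}^2(\xi_i^2+\xi_j^2)-2\rho_{ij}\xi_i\xi_j}{1-\rho_{ij}^2}\ \ge\ \sum_i\xi_i^2\Big(1-\sum_j\frac{|\rho_{ij}|}{1+|\rho_{ij}|}\Big)\ \ge\ 0.$$
So $\mathcal F$ is convex and even, and is minimized at $x=0$. $\square$

For (b), we use attractive blocks as spins and couple them weakly. A free variable between four blocks then transmits two crossing interactions. We need two lemmas, both proved in the Appendix.

**Lemma 10 (Blocks).** *Let $\tanh\beta>\frac13$. There is an $L\ge3$ such that the free energy $\mathcal F_\square$ of the zero-field $L\times L$ grid with all couplings $\beta$ has exactly two global minimizers $\pm\hat x$, with every $\hat x_i>0$. Moreover, for some constants $\kappa_1>0$ and $p\ge3$,*
$$\mathcal F_\square(x)-\min\mathcal F_\square\ge\kappa_1\operatorname{dist}(x,\{\hat x,-\hat x\})^p\quad\text{for all }x.$$

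**Lemma 11 (Junctions).** *Fix $\tau<1$. Uniformly for $|x_1|,\dots,|x_4|\le\tau$ and $|J_1|,\dots,|J_4|\le\lambda$, as $\lambda\to0$,*
$$\min_z\Big\{-S(z)+\sum_ag_{J_a}(z,x_a)\Big\}=-\log2-\frac12\sum_aJ_a^2-\sum_{a<b}J_aJ_bx_ax_b+O(\lambda^3).$$
*Also $g_J(x,y)=-Jxy+O(J^2)$ as $J\to0$, uniformly for $|x|,|y|\le\tau$.*

### 6.1 Proof of Theorem 9(b)

**A grid with diagonals.** We reduce from Max Cut on a graph $H$ with $r$ vertices, and may assume that $r$ is large. Take an array of $P$ cells, with $r$ columns and $\binom r2+1$ rows. Cells are adjacent horizontally, vertically and diagonally.

List the vertices of $H$ in the first row. From each row to the next, exchange two neighboring entries, so that the order is reversed by the last row. The cells of each vertex form a path, and every two paths are horizontally adjacent somewhere.

Put weight $w_{ab}=1$ on all path edges. For each edge of $H$, put weight $-1/r$ on one horizontal edge between its two paths. Give all other edges weight zero, and define
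$$\mathrm{OPT}=\max_{\sigma\in\{\pm1\}^P}\sum_{(a,b)}w_{ab}\sigma_a\sigma_b.$$
Making a nonconstant path constant gains at least $2$ and loses at most $2(r-1)/r$. So optimal spins are constant on paths, and $\mathrm{OPT}$ is a known constant plus $\frac2r\operatorname{maxcut}(H)$.

**Removing the diagonals.** In the square grid, call a vertex a *corridor* vertex if one of its coordinates is divisible by $L+1$. The other vertices form $L\times L$ blocks. Use one block for each cell, with all internal couplings equal to $\beta$. Set $\lambda=(rP)^{-p}$.

By Lemma 3, a two-edge path realizes any sufficiently small effective coupling. We use such paths in two ways.

*Junctions.* Four blocks meet at each interior crossing of corridors. In local coordinates, join the crossing to their four corners by the path $(0,0),(1,0),(1,1)$ and its three rotations. Call the blocks $a,b,c,d$ in cyclic order, and set
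$$\alpha_a=\alpha_b=1,\qquad\alpha_c=w_{ac},\qquad\alpha_d=w_{bd}.$$
Give the path to the corner $i$ of block $a$ the effective coupling $\lambda\alpha_a/\hat x_i$, and likewise for $b,c,d$.

*Links.* Join each pair $a,b$ of blocks sharing a side by a translate of $(2,1),(2,0),(2,-1)$ or of $(1,2),(0,2),(-1,2)$. Since $L\ge3$, its midpoint lies on no junction path. Let $w'_{ab}$ be the sum of $\alpha_a\alpha_b$ over the at most two junctions touching both blocks. If the path has ends $i,j$, give it the effective coupling
$$\lambda^2(w_{ab}-w'_{ab})/(\hat x_i\hat x_j).$$

All other couplings are zero. The model lies on the square grid, has no fields, and is $\beta$-bounded.

**The Bethe optimum.** Eliminate the path midpoints by Lemma 3. By (2), we may restrict the block variables to $[-\tau,\tau]$ with $\tau=\tanh4\beta$. This range includes $\pm\hat x$. Write $x^a$ for the variables of block $a$. Eliminating the junction variables by Lemma 11 gives
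$$\min\mathcal F=C+\min_x\Big\{\sum_a\big(\mathcal F_\square(x^a)-\min\mathcal F_\square\big)-\lambda^2Q(x)\Big\}+O(P\lambda^3).$$
Here $C$ collects $P\min\mathcal F_\square$, the isolated vertices, and the explicit constants in the lemmas. The quadratic form $Q$ has bounded coefficients, and each block occurs in a bounded number of its terms.

If $x^a=\sigma_a\hat x$ for every $a$, then $Q(x)=\sum w_{ab}\sigma_a\sigma_b$. Indeed, the junctions supply the two diagonal weights, and the links correct the weights on the sides. So the minimum in braces is at most $-\lambda^2\mathrm{OPT}$.

For general $x$, let $d_a$ be the distance from $x^a$ to the nearer of $\pm\hat x$. Then $Q(x)\le\mathrm{OPT}+O(\sum_ad_a)$. By Lemma 10, the expression in braces is at least
$$-\lambda^2\mathrm{OPT}+\sum_a\big(\kappa_1d_a^p-O(\lambda^2d_a)\big)\ge-\lambda^2\mathrm{OPT}-O\big(P\lambda^{2+2/(p-1)}\big).$$
Since $p\ge3$, this error also covers $O(P\lambda^3)$. By the choice of $\lambda$,
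$$\frac{\log Z_B+C}{\lambda^2}=\mathrm{OPT}+O(r^{-2}).$$
An estimate of $\log Z_B$ within $\lambda^2/(4r)$ therefore determines $\operatorname{maxcut}(H)$.

**Precision and amplification.** The block has constant dimension. Exhaustive search on the mesh of Theorem 6, together with Lemma 10, finds $\min\mathcal F_\square$ and $\hat x$ to any inverse polynomial accuracy in polynomial time. So $C$ and all couplings can be computed accurately enough.

Finally, let the model have $n_0$ vertices, and tile a larger grid with $K$ uncoupled copies. This multiplies $\log Z_B$ by $K$. An error of $(Kn_0)^{1-\delta}$ becomes at most $n_0K^{-\delta}$ per copy, which is below $\lambda^2/(4r)$ for polynomially large $K$. $\square$

The error $n^{1-\delta}$ cannot be replaced by $\delta n$. Deleting a small fraction of the edges cuts the grid into pieces of constant size, and changes $\log Z_B$ by at most $\beta$ per deleted edge.

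## 7 DISCUSSION & FUTURE WORK

The many labels introduced by a mesh reflect the real complexity of the Bethe problem. In a model of size about $k^2$, one pseudo-marginal can carry $k$ distinguishable values, although the spin it describes has only two. Exact inference across a separator of $t$ variables needs to consider $2^t$ states, while global Bethe optimization may face about $n^{t/2}$. These are worst case results about the global optimum, and do not limit the usefulness of the fixed points that belief propagation finds in practice.

Several questions remain. The exponent at treewidth $t$ is determined only to lie between $t/2$ and $(t+3)/2$. Our lower bound uses vertices of high degree, and we have not determined the exponent at bounded degree. Our upper bound assumes bounded couplings, and stronger couplings might raise the exponent. It would also be interesting to classify the signed topologies, beyond balanced graphs and bounded treewidth, on which $Z_B$ can be approximated efficiently.

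## References

Barahona, F. (1982). On the computational complexity of Ising spin glass models. *J. Phys. A* 15.

Bodlaender, H. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.

Cygan, M., et al. (2015). *Parameterized Algorithms*. Springer.

Del Pia, A., and Khajavirad, A. (2026). Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.

Dembo, A., and Montanari, A. (2010). Ising models on locally tree-like graphs. *Ann. Appl. Probab.* 20.

Fisher, M. (1966). On the dimer solution of planar Ising models. *J. Math. Phys.* 7.

Impagliazzo, R., and Paturi, R. (2001). On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62.

Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE TPAMI* 25.

Istrail, S. (2000). Statistical mechanics, three-dimensionality and NP-completeness I. *STOC*.

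Jain, V., Koehler, F., and Mossel, E. (2018). The mean-field approximation: information inequalities, algorithms, and complexity. *COLT*.

Kasteleyn, P. (1963). Dimer statistics and phase transitions. *J. Math. Phys.* 4.

Koehler, F. (2019). Fast convergence of belief propagation to global optima: beyond correlation decay. *NeurIPS*.

Korč, F., Kolmogorov, V., and Lampert, C. (2012). Approximating marginals using discrete energy minimization. Technical report, IST Austria.

Liu, Q., and Ihler, A. (2013). Variational algorithms for marginal MAP. *JMLR* 14.

Łojasiewicz, S. (1959). Sur le problème de la division. *Studia Math.* 18.

Lokshtanov, D., Marx, D., and Saurabh, S. (2011). Known algorithms on graphs of bounded treewidth are probably optimal. *SODA*.

Mooij, J., and Kappen, H. (2007). Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory* 53.

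Park, J., and Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *JAIR* 21.

Pătraşcu, M., and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.

Schlesinger, D., and Flach, B. (2006). Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden.

Shin, J. (2012). Complexity of Bethe approximation. *AISTATS*.

Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.

Watanabe, Y., and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*.

Weller, A., and Jebara, T. (2013). Bethe bounds and approximating the global optimum. *AISTATS*.

Weller, A., and Jebara, T. (2014). Approximating the Bethe partition function. arXiv:1401.0044.

Welling, M., and Teh, Y. W. (2001). Belief optimization for binary networks: a stable alternative to loopy belief propagation. *UAI*.

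Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inf. Theory* 51.

## APPENDIX: SUPPLEMENTARY MATERIAL

### Proof of Lemma 10

The concavity argument below is standard for attractive models (Dembo and Montanari, 2010; Koehler, 2019). Put $\rho=\tanh\beta>\frac13$.

**Zero is not a minimizer.** By (5), the second derivative of $\mathcal F_\square$ at $0$ in the all-ones direction is
$$L^2-4L(L-1)\frac{\rho}{1+\rho}.$$
Fix $L\ge3$ large enough that this is negative.

**Nonnegative stationary points.** Let $x\ge0$ be a nonzero interior stationary point. Let $\omega_{ij}$ be the parameter of Lemma 1 at the end $i$ of the edge $(i,j)$. Put $\chi(\omega)=\operatorname{artanh}(\rho\tanh\omega)$ and $t_{ij}=\tanh\omega_{ij}$. Stationarity and Lemma 1 give
$$\omega_{ij}=\sum_{k\sim i,\ k\ne j}\chi(\omega_{ki}),\qquad x_i=\frac{t_{ij}+\rho t_{ji}}{1+\rho t_{ij}t_{ji}}.\tag{9}$$

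Suppose $\omega_{ij}<0$. Since $x_i\ge0$, we have $t_{ji}>0>t_{ij}$, and so
$$x_j-x_i=\frac{(1-\rho)(t_{ji}-t_{ij})}{1+\rho t_{ij}t_{ji}}>0.$$
Choose such a directed edge with $x_i$ smallest. By (9), some $\omega_{ki}<0$, and then $x_k<x_i$. This is a contradiction, so all $\omega_{ij}\ge0$.

Some $\omega_{ij}$ is positive, since $x\ne0$. By (9), positivity spreads along non-backtracking walks. In a connected graph of minimum degree at least two that is not a cycle, these walks lead from any directed edge to any other. Hence all $\omega_{ij}>0$ and all $x_i>0$.

Suppose $\omega$ and $\omega'$ are distinct positive solutions of (9). Exchanging them if necessary, $\theta=\min\omega_{ij}/\omega'_{ij}<1$. The function $\chi$ is increasing and strictly concave on $[0,\infty)$, with $\chi(0)=0$. So for every directed edge,
$$\omega_{ij}\ge\sum_{k\sim i,\ k\ne j}\chi(\theta\omega'_{ki})>\theta\omega'_{ij}.$$
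This contradicts the choice of $\theta$. There is therefore at most one nonzero nonnegative stationary point $\hat x$, and it is strictly positive.

**Global minimizers.** For $a,b>0$, symmetry and Lemma 1 give
$$g_\beta(a,b)-g_\beta(a,-b)=\frac12\int_{-a}^a\int_{-b}^b\partial_x\partial_yg_\beta\,dy\,dx<0.$$
Writing $|x|$ for the coordinatewise absolute value, we get $\mathcal F_\square(|x|)\le\mathcal F_\square(x)$. The inequality is strict if $x_ix_j<0$ on some edge.

If $x$ is a global minimizer, then so is $|x|$. It is nonzero, and interior by (2), so $|x|=\hat x$. No edge has ends of opposite sign, and the block is connected, so $x=\pm\hat x$.

**Growth.** The Łojasiewicz inequality (Łojasiewicz, 1959) implies that a real analytic function $f$ with an isolated zero at $\hat x$ satisfies $|f(x)|\ge c\|x-\hat x\|^p$ near $\hat x$, for some $c,p>0$. Apply it to $\mathcal F_\square-\min\mathcal F_\square$ at $\pm\hat x$. By compactness, the bound extends to the whole cube with a smaller constant. Since the cube is bounded, we may increase $p$ to an integer that is at least 3. $\square$

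### Proof of Lemma 11

We first derive the usual second order expansion of $g_J$. The laws with means $x,y$ are
$$\mu_c(s,s')=\tfrac14\big((1+xs)(1+ys')+css'\big),$$
and they satisfy $\mathbb E[ss']=xy+c$. Their mutual information $I(c)$ has $I(0)=I'(0)=0$ and
$$I''(c)=\sum_{s,s'}\frac1{16\mu_c(s,s')}\ge1,\qquad I''(0)=\frac1{(1-x^2)(1-y^2)}.$$
The minimizer of $I(c)-Jc$ therefore has $|c|\le|J|$. For $|x|,|y|\le\tau$ and small $|J|$, the third derivative of $I$ is uniformly bounded on this range. Hence
$$g_J(x,y)=-Jxy-\tfrac12J^2(1-x^2)(1-y^2)+O(|J|^3).$$
This proves the second claim.

For the first claim, the bound $|\partial_zg_J|\le|J|$ shows that a minimizing $z$ has $|z|\le4\lambda$. On this range, the function to be minimized is
$$-\log2+\tfrac12z^2-z\sum_aJ_ax_a-\tfrac12\sum_aJ_a^2(1-x_a^2)+O(\lambda^3).$$
The quadratic is smallest at $z=\sum_aJ_ax_a$, which lies in the range. Substituting this value gives the stated formula. $\square$
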